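# A Short Proof of the Linear Programming Bounds for Flexible Products on a Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Gallego, Iyengar, Phillips and Dubey compare the optimal expected revenue of a network selling flexible products with the value of a linear program. We give a short, self-contained proof of this comparison. In their customer choice model, requests are Poisson, their time-independent rates depend arbitrarily on the offered set, and every request must be accepted. For this model we prove their theorem in full, and improve the relative error from order $\zeta^{-1/3}$ to order $\zeta^{-1/2}$ when capacity and time are scaled by $\zeta$. The only random quantities to be estimated are sums of exponential variables, and only their means and variances are used. For independent demand with finite variance, we show that their lower bound is false as printed, because it neglects rounding. We prove a corrected bound, which implies the printed one whenever the booking limits and assignments in their proof are integers.

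## 1 Background and introduction

A *flexible product*, in the sense of Gallego and Phillips [7], lets the seller decide after the sale which of several listed alternatives the buyer receives. An example is a ticket valid on whichever of three departures the airline later selects. Gallego, Iyengar, Phillips and Dubey [6] study a network with $n$ specific and $f$ flexible products. Their main result compares the optimal expected revenue $V$ with the value $V^D$ of a linear program (LP) in two settings.

(a) *Independent demand* ([6], Proposition 2, Lemma 1 and Corollary 1). If the coefficients of variation of demand are at most $\chi$, with $\chi^2\le\frac12$, the stated bound is
$$V^D\ge V\ge\big(1-1.89\,\chi^{2/3}\big)V^D. \tag{1}$$

(b) *Customer choice with Poisson requests* ([6], Proposition 4, Lemma 3 and Corollary 2). If $\chi_*$ is the largest coefficient of variation of the sales planned by an optimal LP solution, and $u=(n+f)\chi_*^2<1$, the stated bound is
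$$V^D\ge V\ge\big(1-1.89\,u^{1/3}\big)V^D. \tag{2}$$

The second setting is the harder one. The firm cannot refuse a request for an open product, and closing one product may change all the other rates arbitrarily. The proof in [6] offers each set until a sales quota is reached. It shortens the time by a factor $1-\epsilon$, bounds a tail probability for each product, takes a union bound, converts the result into an expectation, and optimizes over $\epsilon$.

We keep the quota policy of [6] and its use of Wald's identity, and replace all five of these steps with one inequality. Instead of counting the sales made by a given time, we consider the time needed to sell a given quota. This time is a sum of exponential variables. The set closes at the smallest such time, and the largest deviation of these times from their means is at most the Euclidean norm of the deviations. This gives
$$V\ge(1-\sqrt u-u)V^D,$$
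which implies (2). The term $u$ pays for assigning flexible bookings in whole units, a point that the proof in [6] leaves out.

Other analyses of the choice-based LP prove different statements. Liu and van Ryzin [11], whose work is credited in [6], establish asymptotic optimality for networks of specific products. A common route to a square-root rate, described by Fadin and Topaloglu [5] and used by Ma, Simchi-Levi and Zhao [12], lets customers select sold-out products and leave. It then needs a substitutability assumption to show that withdrawing these products does no harm. The theorem of [6] allows neither lost requests nor that assumption. Jasin and Kumar [9] obtain bounded loss by re-solving a nondegenerate LP. Li, Wang and Zhang [10] obtain bounded regret against the optimal policy under multinomial logit choice. Zhu and Topaloglu [14] give further performance guarantees for flexible products.

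The inequalities we use are classical. Bounding an expected minimum by the square root of a sum of variances appears in Aven [1]. Our estimate for independent demand is a special case of Scarf's bound [13], of the kind used in revenue management by Gallego and van Ryzin [8]; see also Cooper [3] on booking limits. What we contribute is the application of the first inequality to quota times, and the treatment of rounding. All of these estimates are proved below.

In Section 2 we set up the network and treat independent demand. We prove a corrected form of (1), and give an example showing that a correction is necessary. In Section 3 we prove (2) with no additional assumption. For completeness, that section also contains a short proof of the sorting rule that [6] uses to solve the LP. Section 4 concludes.

## 2 Network model with independent demand

There are $m$ resources with capacities $c\in\mathbb R^m_+$, and sales take place during $[0,T]$. Specific product $i\in\{1,\dots,n\}$ consumes the resource vector $A_i\ge0$. Let $J$ be the set of all $n+f$ products. Product $j\in J$ earns $p_j\ge0$ and has a nonempty menu $F_j\subseteq\{1,\dots,n\}$. At time $T$, each of its bookings must be assigned to a member of $F_j$. A specific product has the menu $F_j=\{j\}$, so the two kinds of product need no separate notation.

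Let $P$ be the set of $w\in\mathbb R^J_+$ for which the system
$$\sum_{i\in F_j}z_{ji}=w_j\quad(j\in J),\qquad \sum_{j\in J}\sum_{i\in F_j}z_{ji}A_i\le c,\qquad z\ge0 \tag{3}$$
has a solution. The set $P$ is a polyhedron. A booking vector $w$ is *feasible* if (3) has an integer solution. Removing bookings preserves feasibility.

A policy is feasible if it is nonanticipating and its final booking vector is feasible almost surely. In both demand models, $V$ is the supremum of expected revenue over feasible policies. The following lemma converts a fractional plan into integer quotas.

**Lemma 1.** *Let $w^1,\dots,w^L\in\mathbb R^J_+$ have their sum in $P$. There are nonnegative integer vectors $q^1,\dots,q^L$ whose sum is feasible and which satisfy*
$$w^l_j-|F_j|\le q^l_j\le w^l_j\qquad\text{for all } j,l.$$

**Proof.** Let $z$ solve (3) for $w=\sum_l w^l$. Put $z^l_{ji}=z_{ji}w^l_j/w_j$, or $0$ if $w_j=0$, and let $q^l_j=\sum_{i\in F_j}\lfloor z^l_{ji}\rfloor$. Each of the $|F_j|$ roundings loses less than one unit. The integers $\sum_l\lfloor z^l_{ji}\rfloor$ are at most $z_{ji}$, so they solve (3) for $\sum_l q^l$. ∎

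### 2.1 The deterministic problem

In this section requests arrive exogenously, and the firm may accept or reject each one. The total number $N_j$ of requests for product $j$ has mean $d_j>0$ and finite variance. Nothing else is assumed about the arrivals. Define
$$\chi=\max_j\frac{\sqrt{\operatorname{Var}N_j}}{d_j},\qquad V^D=\max\{p'w: w\in P,\ w\le d\}.$$
This is the LP (3) of [6]. Let $V^I$ be the same maximum taken over feasible booking vectors $w\le d$, and let $\Delta=\sum_jp_j|F_j|$. Lemma 1 with $L=1$ gives
$$V^D-\Delta\le V^I\le V^D. \tag{4}$$

### 2.2 Asymptotic optimality under independent demand

**Proposition 1.** *Under independent demand, $V\le V^D$.*

**Proof.** The booking vector of a feasible policy lies in $P$ and is at most $(N_j)_{j\in J}$. Its expectation therefore lies in $P$ and is at most $d$. ∎

**Theorem 1.** *Under independent demand with finite variances,*
$$V\ge\Big(1-\frac\chi2\Big)V^I,\qquad\text{and hence}\qquad V\ge\Big(1-\frac\chi2\Big)V^D-\Delta.$$

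**Proof.** Let $q$ attain $V^I$, and accept the first $q_j$ requests for each product $j$. This policy is feasible. Since $q_j\le d_j$,
$$\mathbf E\min\{N_j,q_j\}\ge\frac{q_j}{d_j}\,\mathbf E\min\{N_j,d_j\}=\frac{q_j}{d_j}\Big(d_j-\frac12\mathbf E|N_j-d_j|\Big)\ge q_j\Big(1-\frac\chi2\Big).$$
Multiply by $p_j$ and sum. The second bound follows from (4). ∎

**Corollary 1.** *Suppose $V^D>0$.*

(i) *If $\chi^2\le\frac12$ and the rounding loss $\rho=1-V^I/V^D$ is at most $(2\chi^2)^{1/3}$, then (1) holds.*

(ii) *Consider a scaled problem with capacity $\zeta c$, mean demand $\zeta d$ and largest coefficient of variation $\chi_\zeta$. Its value satisfies*
$$\zeta V^D\ge V_\zeta\ge\Big(1-\frac{\chi_\zeta}{2}\Big)\zeta V^D-\Delta.$$

(iii) *For Poisson requests, let $d_{\min}=\min_jd_j$. If $\zeta\ge2/d_{\min}$ and $\zeta^2\ge\frac12d_{\min}(\Delta/V^D)^3$, then (1) holds for the scaled problem.*

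**Proof.** For (i), Theorem 1 bounds the relative loss by
$$\chi/2+\rho\le(\tfrac12+2^{1/3})\chi^{2/3}\le1.89\,\chi^{2/3}.$$
For (ii), scaling multiplies the LP value by $\zeta$ and leaves $\Delta$ unchanged. For (iii), we have $\chi_\zeta^2=1/(\zeta d_{\min})$, and the scaled rounding loss is at most $\Delta/(\zeta V^D)$ by (4). The two conditions on $\zeta$ therefore give the hypotheses of (i). ∎

### 2.3 The role of rounding

The proof of (1) in [6] multiplies an optimal LP solution by $1-\epsilon$, where $\epsilon=(2\chi^2)^{1/3}$, and treats the resulting booking limits and assignments as integers. Whenever they are integers, $\rho\le\epsilon$ and Corollary 1(i) applies. If bookings are instead taken to be divisible, the proof of Theorem 1 applies with $V^I=V^D$.

With indivisible bookings and no condition on rounding, (1) is false. Take three resources of capacity one and three specific products, each earning one and using a different pair of resources. Let each demand be Poisson with mean $1000$. At most one sale is possible, so $V\le1$. However, $V^D=3/2$ and $\chi^{2/3}=1/10$, so (1) asserts that $V\ge1.2165$.

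The scaled statement in [6] fails in the same way. At $\zeta=3$ we have $V_\zeta\le4$ and $\zeta V^D=9/2$, however large the mean demand is. Thus no error bound that depends only on $\chi$ and vanishes with it can hold.

## 3 Network model with customer choice

The firm now chooses a set $S\subseteq J$ to offer at each instant. While $S$ is offered, requests arrive as independent Poisson processes with rates $\lambda_j(S)\ge0$, and all of them must be accepted. The rates do not depend on time, and $\lambda(\emptyset)=0$. They are otherwise arbitrary.

We use one standard fact, a form of Wald's identity: a counting process with bounded intensity has expected count equal to its expected integrated intensity [2, Chapter II]. Thus, if a nonanticipating policy offers $S$ for a total time $\tau(S)$, then
$$\mathbf E[\text{booking vector}]=\sum_S\lambda(S)\,\mathbf E[\tau(S)]. \tag{5}$$

### 3.1 The deterministic problem with customer choice

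In our notation, the LP (15) of [6] is
$$V^D=\max\Big\{\sum_Sp'\lambda(S)\,t(S)\ :\ \sum_S\lambda(S)\,t(S)\in P,\ \ \sum_St(S)\le T,\ \ t\ge0\Big\}. \tag{6}$$

#### 3.1.1 Generating columns by sorting

This subsection is not used in Section 3.2. It proves Lemma 2 of [6] by the standard parametric argument for ratios, due to Dinkelbach [4].

In this subsection only, suppose that $\lambda_j(S)=g_j/(1+\sum_{i\in S}\tilde g_i)$ for $j\in S$, and $\lambda_j(S)=0$ otherwise, where $g_j,p_j>0$ and $\tilde g_j\ge0$. Given dual costs $\kappa_j$ for the products and $\beta\ge0$ for time, column generation seeks a nonempty $S$ minimizing
$$r(S)=\frac{\kappa'\lambda(S)+\beta}{p'\lambda(S)}=\frac{\beta+\sum_{j\in S}a_jx_j}{\sum_{j\in S}a_j},\qquad a_j=g_jp_j,\quad x_j=\frac{\kappa_jg_j+\beta\tilde g_j}{a_j}.$$
Put $S_\theta=\{j:x_j\le\theta\}$ and $h_\theta(S)=\beta+\sum_{j\in S}a_j(x_j-\theta)$.

**Lemma 2.** *For these rates, let $\bar\theta$ be the largest $\theta\in\{x_j:j\in J\}$ with $h_\theta(S_\theta)\ge0$. Then $S_{\bar\theta}$ minimizes $r$.*

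**Proof.** Let $\theta^*=r(S^*)$ be the minimum. The set $S_\theta$ minimizes $h_\theta$ over all sets. Moreover, $h_\theta(\emptyset)\ge0$, and for nonempty $S$ the sign of $h_\theta(S)$ is that of $r(S)-\theta$. Hence $h_\theta(S_\theta)\ge0$ exactly when $\theta\le\theta^*$. This holds at $\theta=\min_jx_j$, so $\bar\theta$ exists and $S_{\bar\theta}=S_{\theta^*}\ne\emptyset$. Finally, $h_{\theta^*}(S_{\theta^*})\le h_{\theta^*}(S^*)=0$, so $r(S_{\theta^*})\le\theta^*$. ∎

### 3.2 Asymptotic optimality under customer choice

We return to arbitrary rates.

**Proposition 2.** *In the choice model, $V\le V^D$.*

**Proof.** The expected booking vector of a feasible policy lies in $P$. By (5), $t(S)=\mathbf E[\tau(S)]$ is feasible for (6), and its objective value is the expected revenue of the policy. ∎

Fix any optimal solution of (6). Suppose it offers $S_1,\dots,S_L$ for times $t_1,\dots,t_L>0$, and let $w^l=t_l\lambda(S_l)$ be the sales planned for $S_l$. Define
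$$\chi_*^2=\max\{1/w^l_j: w^l_j>0\},\qquad u=(n+f)\chi_*^2,$$
with $\chi_*=0$ if no sales are planned. This is the quantity $\chi(t^*)$ of [6], except that products with zero rate are omitted from the maximum. Omitting them only strengthens the result.

**Theorem 2.** *In the Poisson choice model with arbitrary time-independent rates,*
$$V\ge\big(1-\sqrt u-u\big)V^D.$$

**Proof.** Take the quotas $q^l$ of Lemma 1, and reserve consecutive time slots of lengths $t_1,\dots,t_L$. In slot $l$, offer $S_l$ until some product $j$ with $w^l_j>0$ has sold $q^l_j$ units in that slot. Offer nothing for the rest of the slot. No quota is exceeded, so the policy is feasible.

Let $X_l$ be the fraction of slot $l$ during which $S_l$ is offered. By (5), the expected revenue is $\sum_l(p'w^l)\,\mathbf E[X_l]$. Since $\sum_lp'w^l=V^D$, it suffices to show that $\mathbf E[X_l]\ge1-\sqrt u-u$.

Fix $l$, drop it from the notation, and take the length of the slot as the unit of time. For each $j$ with $w_j>0$, requests form a Poisson process of rate $w_j$, which we imagine continuing after the set closes. Let $G_j$ be the time of its $q_j$-th arrival, with $G_j=0$ if $q_j=0$. As $G_j$ is a sum of $q_j$ independent exponential variables of rate $w_j$,
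$$\mathbf E G_j=\frac{q_j}{w_j}\ge1-\frac{n}{w_j}\ge1-u,\qquad \operatorname{Var}G_j=\frac{q_j}{w_j^2}\le\frac1{w_j}\le\chi_*^2.$$
No coordinate of a vector exceeds its Euclidean norm, so
$$X=\min\Big\{1,\min_jG_j\Big\}\ \ge\ 1-u-\Big(\sum_j(G_j-\mathbf EG_j)^2\Big)^{1/2}. \tag{7}$$
By Jensen's inequality, the last term has expectation at most $\big(\sum_j\operatorname{Var}G_j\big)^{1/2}\le\sqrt u$. ∎

**Corollary 2.** *In the same model, scale the capacity and the horizon by any $\zeta>0$. The value of the scaled problem satisfies*
$$\zeta V^D\ge V_\zeta\ge\Big(1-\sqrt{u/\zeta}-u/\zeta\Big)\zeta V^D\qquad\text{and}\qquad V_\zeta\ge\Big(1-1.89\,(u/\zeta)^{1/3}\Big)\zeta V^D.$$
*In particular, (2) holds.*

**Proof.** The times $\zeta t_l$ are optimal for the scaled LP, and they replace $u$ by $v=u/\zeta$. Proposition 2 and Theorem 2 give the first pair of inequalities. The last inequality is trivial if $1.89\,v^{1/3}\ge1$. Otherwise $v^{1/3}<0.53$, and
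$$\sqrt v+v=v^{1/3}\big(v^{1/6}+v^{2/3}\big)\le1.29\,v^{1/3}.\qquad∎$$

## 4 Conclusion and extensions

The choice theorem of [6] follows from Wald's identity, rounding down, and inequality (7). The independent demand theorem follows from a one-line estimate, once its statement is corrected for rounding.

The order $\zeta^{-1/2}$ in Corollary 2 cannot be improved, as is well known (see, for example, [10]). Take one product of unit revenue, with capacity and mean demand both equal to an integer $\zeta$. If $N$ is Poisson with mean $\zeta$, the gap between the LP value and the optimal revenue is $\mathbf E(\zeta-N)^+\sim\sqrt{\zeta/(2\pi)}$.

The proof also covers the piecewise constant rates proposed in Section 5 of [6], for which that paper formulates an LP but proves no bound. Use one slot for each pair consisting of a time interval and a set that the LP offers in it, and place the slot inside that interval. With $\chi_*$ taken over these slots, the proofs of Proposition 2 and Theorem 2 apply unchanged. We do not treat non-Poisson requests in the choice model, where identity (5) need not hold.

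## References

[1] T. Aven. Upper (lower) bounds on the mean of the maximum (minimum) of a number of random variables. *Journal of Applied Probability*, 22:723–728, 1985.

[2] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, New York, 1981.

[3] W. L. Cooper. Asymptotic behavior of an allocation policy for revenue management. *Operations Research*, 50:720–727, 2002.

[4] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13:492–498, 1967.

[5] M. Fadin and H. Topaloglu. Killing the case for randomization in dynamic assortment optimization. arXiv:2607.00328, 2026.

[6] G. Gallego, G. Iyengar, R. Phillips, and A. Dubey. Managing flexible products on a network. CORC Technical Report TR-2004-01, Columbia University, 2004.

[7] G. Gallego and R. Phillips. Revenue management of flexible products. *Manufacturing & Service Operations Management*, 6:321–337, 2004.

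[8] G. Gallego and G. van Ryzin. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science*, 40:999–1020, 1994.

[9] S. Jasin and S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research*, 37:313–345, 2012.

[10] G. Li, Z. Wang, and J. Zhang. Constant regret in network revenue management with multinomial logit choice. arXiv:2612.29836, 2026.

[11] Q. Liu and G. van Ryzin. On the choice-based linear programming model for network revenue management. *Manufacturing & Service Operations Management*, 10:288–310, 2008.

[12] W. Ma, D. Simchi-Levi, and J. Zhao. Dynamic pricing (and assortment) under a static calendar. *Management Science*, 67:2292–2313, 2021.

[13] H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 201–209. Stanford University Press, 1958.

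[14] W. Zhu and H. Topaloglu. Performance guarantees for network revenue management with flexible products. *Manufacturing & Service Operations Management*, 26:252–270, 2024.
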